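# Marginal Bernstein–von Mises theorems in every dimension for the exponentially tilted empirical likelihood of a mean

Claude

*Autonomous unpublished manuscript*

**Abstract:** Posteriors built from empirical likelihood are well understood when the parameter has fixed dimension. We study a mean vector of arbitrary dimension $p$, using the exponentially tilted empirical likelihood and an explicit data-dependent prior under which the posterior mean is exactly the sample mean. The posterior of a linear functional is then asymptotically normal in total variation, provided the square of the corresponding standardized variable is uniformly integrable. Nothing is assumed about $p$ or the other coordinates. Credible intervals have the correct limiting coverage if the variable is sub-Gaussian and $p=o(n)$. They also do so for arbitrary $p$ in three cases: the variable lies in a sub-Gaussian block of fixed size independent of the rest, which covers all normal populations; its square is among the coordinates; or the reference weights of the tilt are chosen by marginal likelihood. If the standardized variable is bounded and its first $r$ powers are coordinates, its posterior distribution function agrees with that of the Bayesian bootstrap to order $n^{-(r-1)/2}$, uniformly in $p$. Examples show that continuous data-free priors can lose all coverage once $p/\sqrt n\to\infty$, and that $p=o(n)$ cannot be weakened to $p=O(n)$ without a further condition.

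**Keywords and phrases:** Bayesian bootstrap, Bernstein–von Mises theorem, exponentially tilted empirical likelihood, high dimension, moment matching prior.

## 1. Introduction

Lazar [19] proposed inserting the empirical likelihood of Owen [21] into Bayes' formula, and Schennach [26] derived its exponentially tilted version from a nonparametric prior. For a scalar parameter, Zhong and Ghosh [30] expanded these posteriors to arbitrary order. From the first correction term they obtained a moment matching prior in the sense of [16], that is, a prior which removes the leading difference between the posterior mean and the point estimator. They motivated their work by high-dimensional data and left the multivariate problem open.

Later Bernstein–von Mises theorems cover vector parameters [9] and growing numbers of moment conditions for a parameter of fixed dimension [4, 10]. A growing parameter is harder. Parametric theory [1, 15, 18, 22] typically needs $p^3=o(n)$ or $p^2=o(n)$. The limit theory of the empirical likelihood ratio was developed for $p=o(n^{1/3})$ in [17] and for $p$ almost $n^{1/2}$ in [7], and has recently reached $p=o\{(n/\log n)^{2/3}\}$ [27]. If $p/n\to\gamma>1/2$, then even for normal data the likelihood vanishes at the true mean with probability tending to one [28]. No expansion about the true value is then possible.

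This article shows that, for marginal inference on a mean vector, moment matching removes the restriction on the dimension. For the exponentially tilted likelihood, the matching condition of [30] has an exact multivariate solution. With this prior, Theorem 1 bounds the distance of any one-dimensional marginal posterior from a normal law, for every data set, by a quantity in which $p$ does not appear. Theorem 2 deduces asymptotic normality in every dimension and gives four sufficient conditions for the variance to be the correct one. In particular, for normal data the credible intervals are valid for all $p$, including the range where the true vector has likelihood zero. Theorem 3 is a dimension-free counterpart of the expansion in [30], valid when powers of the variable of interest are among the coordinates. Theorem 4 treats rectangles in all $p$ coordinates. We do not approximate the joint posterior in total variation, as the parametric papers [1, 15, 18] do.

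Several ingredients are known. Exact matching of the mean is an identity of Diaconis and Ylvisaker [11]. The Stein kernel we use is that of Fathi [12], and controlling such a kernel by a Poincaré inequality follows Chatterjee [5]. Stein's method has been applied to posteriors in exponential families in [14] and to semiparametric posteriors by Rosa [24]. In the latter, the bias is a prior-weighted divergence, which vanishes identically for our prior. The main new tools are an entropy inequality that compares posteriors with nested sets of constraints (Lemma 3), and a differential equation for the posterior characteristic function whose coefficients do not involve the nuisance coordinates (Appendix B).

## 2. Basic settings

Let $X_1,\dots,X_n\in\mathbb R^p$, not all equal, and take the estimating function $g(x,\theta)=x-\theta$. The coordinates of $X_i$ may be any features of the original observations. Let $H_n$ be the relative interior of the convex hull of the sample, and let $d-1$ be its dimension. If $d-1<p$, Lebesgue measure, inverses and determinants are taken within the affine hull.

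Fix positive reference weights $q_i$ with sum one. **Unless stated otherwise, $q_i=1/n$**, as in [26, 30]. For $\theta\in H_n$, the probability vector with mean $\theta$ that minimizes $\sum w_i\log(w_i/q_i)$ is

$$\hat w_i(\theta)=q_ie^{t\cdot X_i-K(t)},\qquad K(t)=\log\sum_{i=1}^nq_ie^{t\cdot X_i},\qquad \nabla K(t)=\theta. \tag{2.1}$$

Our prior is

$$\rho(\theta)=\frac1{\det\Sigma(\theta)},\qquad \Sigma(\theta)=\sum_{i=1}^n\hat w_i(\theta)(X_i-\theta)(X_i-\theta)^T, \tag{2.2}$$

and the posterior is

$$\Pi(d\theta)=\frac1{M(q)}\prod_{i=1}^n\hat w_i(\theta)\,\rho(\theta)\,d\theta,\qquad\theta\in H_n, \tag{2.3}$$

where $M(q)$ is the marginal likelihood. When $p=1$, we have $(\log\rho)'(\bar X)=-\hat\mu_3/\hat\mu_2^2$, where $\hat\mu_j$ is the $j$th central sample moment. This is the sample form of the matching equation in Example 1 of [30], with the third derivative computed in their Section 5.1. Other data-dependent priors for empirical likelihood are studied in [20].

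The map $t\mapsto\theta$ is a diffeomorphism onto $H_n$ with Jacobian matrix $\nabla^2K=\Sigma$. Hence the posterior of $t$ is

$$\Pi(dt)\propto\exp[N\{t\cdot y-K(t)\}]\,dt, \tag{2.4}$$

with $N=n$ and $y=\bar X$.

More generally, let $\nu$ be a $\sigma$-finite measure not carried by a hyperplane, and suppose the set where $K(t)=\log\int e^{t\cdot x}d\nu$ is finite is nonempty and open. For $N>0$ and $y$ interior to the convex hull of the support of $\nu$, (2.4) is a probability measure [11, Theorem 1]. We call it a *conjugate posterior*, and again write $\theta=\nabla K(t)$ and $\Sigma=\nabla^2K(t)$.

Throughout, $E$ and $\operatorname{Var}$ refer to the posterior, and $P$ and $E_P$ to the sampling distribution. The parameter of interest is $\psi=a\cdot\theta$. We put

$$Y_i=a\cdot X_i,\qquad s^2=\frac1n\sum(Y_i-\bar Y)^2,\qquad R=\max Y_i-\min Y_i,\qquad m_i=nE\hat w_i(\theta),$$

and suppose $s>0$. We write $\mathbf 1$ for the vector of ones and $|\cdot|$ for the Euclidean norm. Functions of vectors in $\mathbb R^n$ act coordinatewise.

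## 3. Lemmas

We start with three properties of conjugate posteriors. For a function $F$ of $t$, let $\Gamma(F)=N^{-1}\nabla F^T\Sigma^{-1}\nabla F$.

**Lemma 1.** *Let $\Pi$ be a conjugate posterior and $F$ a bounded $C^1$ function. Suppose $a\cdot x$ and $a'\cdot x$ have ranges at most $R<\infty$ on the support of $\nu$.*

*(i) If $\partial_aF$ is bounded, then $N\,E\{a\cdot(\theta-y)F\}=E\,\partial_aF$.*

*(ii) $\operatorname{Var}F\le E\,\Gamma(F)$. If $\Gamma(F)\le L^2$ everywhere, then $Ee^{\pm(F-EF)/L}\le2$.*

*(iii) $\Gamma(a^T\Sigma a')\le R^2\,a^T\Sigma a/N$.*

*Proof.* (i) Since $a\cdot x$ is bounded, the domain of $K$ is invariant under translation along $a$. If $\pi$ is the density (2.4), then

$$\partial_a(F\pi)=\{\partial_aF-Na\cdot(\theta-y)F\}\pi .$$

Both $F\pi$ and this derivative are integrable. The derivative therefore integrates to zero on almost every line parallel to $a$.

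(ii) The Brascamp–Lieb inequality [2, 3] states that $\operatorname{Var}F\le E\{\nabla F^T(\nabla^2\Phi)^{-1}\nabla F\}$ under a probability density $e^{-\Phi}$ on an open convex set, when $\Phi$ is $C^2$ with positive definite Hessian. This is the first claim.

For the second we use the usual iteration. Let $f(\lambda)=Ee^{\lambda(F-EF)}$. Applying the first claim to $e^{\lambda F/2}$ gives $f(\lambda)\le(1-\lambda^2L^2/4)^{-1}f(\lambda/2)^2$ for $|\lambda|\le1/L$. Hence

$$f(\pm1/L)\le\prod_{j\ge0}(1-4^{-j-1})^{-2^j}\le e^{2/3}<2 .$$

(iii) Let $E_t$ denote expectation under $e^{t\cdot x-K(t)}\nu(dx)$, and put $h(x)=\{a\cdot(x-\theta)\}\{a'\cdot(x-\theta)\}$. The gradient of $a^T\Sigma a'$ is $E_t\{(x-\theta)h\}$. So $N\Gamma(a^T\Sigma a')$ is the squared $L^2$ norm of the projection of $h$ onto the span of the coordinates of $x-\theta$. It is at most $E_th^2\le R^2a^T\Sigma a$. □

It is convenient to remove the normalization of the weights. Let

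$$V=\{(\alpha+t\cdot X_i)_{i\le n}:\alpha\in\mathbb R,\ t\in\mathbb R^p\},$$

a subspace of $\mathbb R^n$ of dimension $d$. For any subspace $\mathcal L\ni\mathbf 1$ and any $o\in\mathbb R^n$, let $Q_{\mathcal L,o}$ be the law on $\mathcal L+o$ with density

$$\exp\Big\{\sum_{i=1}^n(b_i-e^{b_i})-G_{\mathcal L}(o)\Big\},$$

where $G_{\mathcal L}(o)$ is the logarithm of the normalizing constant. Put $u=e^b$. We also use $E$ for expectations under these laws.

As $b_i-e^{b_i}\le C-(|b_i|+e^{b_i})/2$, all polynomials in $(b,u)$ are integrable and $G_{\mathcal L}$ is smooth. Directly from the definition, under $Q_{\mathcal L,o}$ and for every $h\in\mathbb R^n$,

$$G_{\mathcal L}(o+h)-G_{\mathcal L}(o)=\langle\mathbf 1,h\rangle+\log Ee^{-\langle e^h-\mathbf 1,u\rangle},\qquad \nabla G_{\mathcal L}(o)=\mathbf 1-Eu. \tag{3.1}$$

The difference on the left is zero when $h\in\mathcal L$.

**Lemma 2.** *(i) Under $Q_{V,\log q}$, the sum $S=\sum u_i$ has the Gamma$(n)$ law and is independent of $u/S$, which has the posterior law of $\hat w(\theta)$. Thus $Eu=m$. Also, $G_V(\log q)-\log M(q)$ does not depend on $q$.*

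*(ii) Under $Q_{\mathcal L,o}$, let $c\in\mathcal L$, and let $F$ be a $C^1$ function of $b$ such that $F$ and $\partial_cF$ grow at most polynomially in $(b,u)$. Then*

$$E\{\langle c,u-\mathbf 1\rangle F\}=E\,\partial_cF. \tag{3.2}$$

*In particular, $Eu-\mathbf 1\perp\mathcal L$, and $E\langle u-\mathbf 1,\mathsf Pb\rangle=k$ if $\mathsf P$ is the orthogonal projection onto a $k$-dimensional subspace of $\mathcal L$.*

*Proof.* Write $b_i=\alpha+t\cdot X_i+\log q_i$. Then $S=e^{\alpha+K(t)}$ and $u=S\hat w$. Up to a constant Jacobian, the unnormalized measure is

$$S^ne^{-S}\prod\hat w_i\,d\alpha\,dt=S^{n-1}e^{-S}dS\cdot\prod\hat w_i\,dt ,$$

which proves (i). Equation (3.2) is integration by parts along $c$. For its two consequences, take first $F=1$, and then $F=\langle c,b\rangle$ with $c$ running over an orthonormal basis of the subspace. □

When $\mathcal L=\mathbb R^n$, the $u_i$ are independent standard exponentials, and $u/S$ gives the Bayesian bootstrap of [25].

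The nuisance coordinates will affect the posterior variance only through the vector $m$. The next lemma controls $m$ without any assumption on the data. For positive vectors with equal sums, put

$$J(m,m')=\sum(m_i-m_i')\log(m_i/m_i').$$

This is the sum of the two Kullback–Leibler divergences, so Young's inequality gives

$$\langle m,h\rangle\le\langle m',e^h-\mathbf 1\rangle+J(m,m'),\qquad h\in\mathbb R^n. \tag{3.3}$$

**Lemma 3.** *Let $\mathbf 1\in\mathcal L'\subset\mathcal L$ and $k=\dim\mathcal L-\dim\mathcal L'$. Let $m$ and $m'$ be the means of $u$ under $Q_{\mathcal L,0}$ and $Q_{\mathcal L',0}$, and let $\bar b$ be the mean of $b$ under $Q_{\mathcal L,0}$. Then*

$$J(m,m')\le k+\langle\mathbf 1-m',\bar b\rangle. \tag{3.4}$$

*Consequently,*

$$J(m,\mathbf 1)\le\min(\dim\mathcal L-1,\ n-\dim\mathcal L)\le n/2. \tag{3.5}$$

*Proof.* Write $G=G_{\mathcal L'}$, and let $m(o)$ be the mean of $u$ under $Q_{\mathcal L',o}$. Marginals of log-concave functions are log-concave [23], so $G$ is concave. Jensen's inequality in (3.1), followed by concavity, gives

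$$G(o_1)+\langle\mathbf 1,h\rangle-\langle m(o_1),e^h-\mathbf 1\rangle\le G(o_1+h)\le G(o_2)+\langle\mathbf 1-m(o_2),o_1+h-o_2\rangle .$$

Use this with $(o_1,o_2,h)$ equal to $(0,o,h)$ and to $(o,0,-h)$, and add. The values of $G$ cancel, leaving

$$\langle m(o)-m',h\rangle-\langle m',e^h-\mathbf 1\rangle-\langle m(o),e^{-h}-\mathbf 1\rangle\le\langle m(o)-\mathbf 1,o\rangle+\langle\mathbf 1-m',o\rangle .$$

Now let $b\sim Q_{\mathcal L,0}$, and let $o$ be its component orthogonal to $\mathcal L'$. Then $m(o)=E(u\mid o)$. Take expectations with $h=\log(m/m')$. Since $m$ and $m'$ both sum to $n$, the left side becomes $J(m,m')$. By Lemma 2(ii), $E\langle u-\mathbf 1,o\rangle=k$ and $\mathbf 1-m'\perp\mathcal L'$. This proves (3.4).

If $\mathcal L'$ is spanned by $\mathbf 1$, then $m'=\mathbf 1$, and (3.4) gives the first bound in (3.5). For the second, apply (3.4) to the pair $\mathcal L\subset\mathbb R^n$. Under $Q_{\mathbb R^n,0}$, the mean of $u$ is $\mathbf 1$. The mean of $b$ is a multiple of $\mathbf 1$, and so is orthogonal to $\mathbf 1-m$. □

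For uniform $q$ we have $\log q\in V$, so (3.5) applies to the posterior with $\dim\mathcal L=d$. An empirical Bayes choice of $q$ makes $J$ vanish.

**Lemma 4.** *The marginal likelihood $M(q)$ attains its maximum at a positive vector $\hat q$. For $q=\hat q$, we have $m=\mathbf 1$.*

*Proof.* The function $G_V$ is invariant under translation by $V$. On $V^\perp$, the function $e^{G_V}$ is a continuous log-concave probability density, so it attains its maximum at some $o$. Put $\hat q\propto e^o$. By (3.1) and Lemma 2(i), $\hat q$ maximizes $M$, and $\mathbf 1-m=\nabla G_V(o)=0$. □

## 4. Main results

The first result holds for every data set. It also covers parametric exponential families with conjugate priors.

**Theorem 1** (Dimension-Free Normal Approximation)**.** *Let $\Pi$ be a conjugate posterior, and let $a\cdot x$ have range $R\in(0,\infty)$ on the support of $\nu$. Put $T=\sqrt N\,a\cdot(\theta-y)$ and $v=\operatorname{Var}T$. Then $ET=0$ and*

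$$d_{TV}\{T,\mathcal N(0,v)\}\le\frac{2R}{\sqrt{Nv}}. \tag{4.1}$$

*For the posterior (2.3), with any reference weights,*

$$E\theta=\bar X,\qquad n\operatorname{Cov}\theta=E\Sigma(\theta)=\frac1{n+1}\sum_{i=1}^nm_i(X_i-\bar X)(X_i-\bar X)^T. \tag{4.2}$$

*Proof.* Let $\tau=a^T\Sigma a$, so that $\partial_aT=\sqrt N\tau$. Both $T$ and $\tau$ are bounded. By Lemma 1(i),

$$E\{T\varphi(T)\}=E\{\tau\varphi'(T)\}$$

for every $C^1$ function $\varphi$. Hence $ET=0$ and $v=E\tau>0$. Parts (ii) and (iii) of the lemma give

$$\operatorname{Var}\tau\le R^2v/N. \tag{4.3}$$

Let $h:\mathbb R\to[0,1]$ be continuous, with mean $\bar h$ under $\mathcal N(0,v)$. Stein's equation $v\varphi'(x)-x\varphi(x)=h(x)-\bar h$ has a $C^1$ solution with $|\varphi'|\le2/v$ [6, Lemma 2.4]. Therefore

$$|Eh(T)-\bar h|=|E\{(v-\tau)\varphi'(T)\}|\le\frac2v(\operatorname{Var}\tau)^{1/2},$$

and (4.1) follows.

For (2.3), every coordinate is bounded on the sample. The identities $ET=0$ and $v=E\tau$ then give $E\theta=\bar X$ and $n\operatorname{Cov}\theta=E\Sigma$. To finish, take expectations in

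$$\sum\hat w_i(X_i-\bar X)(X_i-\bar X)^T=\Sigma(\theta)+(\theta-\bar X)(\theta-\bar X)^T.\qquad\square$$

From now on,

$$v=n\operatorname{Var}\psi=\frac1{n+1}\sum m_i(Y_i-\bar Y)^2 .$$

For the asymptotic statements, let $X_1,\dots,X_n$ be independent with a common law $P_n$ on $\mathbb R^p$. Both $p$ and $a$ may depend on $n$. Suppose $Y_1$ has mean $\psi_0$ and variance $\sigma^2\in(0,\infty)$, and put $Z_i=(Y_i-\psi_0)/\sigma$.

**Assumption 1.** The variables $Z_1^2$ are uniformly integrable as $n$ varies.

**Assumption 2.** There is $c>0$ with $\sup_nE_P\exp(cZ_1^2)<\infty$.

**Assumption 3.** An invertible affine map takes $X_1$ to $(U_1,W_1)$, where $U_1$ and $W_1$ are independent and $Y_1$ is an affine function of $U_1$. The vector $U_1$ has fixed dimension $k$, mean zero and identity covariance, and $\sup_nE_P\exp(c|U_1|^2)<\infty$ for some $c>0$.

Each assumption implies the one before it. The law of $W_1$ is unrestricted. Every normal population satisfies Assumption 3 with $U_1=Z_1$, whatever its covariance matrix.

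**Theorem 2** (Bernstein–von Mises Theorem in Every Dimension)**.** *Suppose Assumption 1 holds, and let $q$ be uniform or equal to $\hat q$. Then, with no condition on $p$,*

$$d_{TV}\big\{\sqrt{n/v}\,(\psi-\bar Y),\ \mathcal N(0,1)\big\}\to0\quad\text{in probability}. \tag{4.4}$$

*Moreover, $v/s^2\to1$ in probability in each of the following cases.*

*(a) $q$ is uniform, Assumption 2 holds, and $\min(d,n-d)=o_P(n)$. This includes $p=o(n)$.*

*(b) $q$ is uniform and Assumption 3 holds.*

*(c) $(Y_i^2)_{i\le n}\in V$, as happens when $Y^2$ is one of the coordinates of $X$.*

*(d) $q=\hat q$.*

*In these cases (4.4) holds with $s^2$ in place of $v$, and the equal-tailed $1-\alpha$ credible interval contains $\psi_0$ with probability tending to $1-\alpha$.*

*Proof.* See Appendix A. □

Case (c) says that one extra coordinate protects the inference against any number of arbitrary nuisance coordinates. Further powers give higher-order accuracy. Let $\Pi_B$ be the Bayesian bootstrap law of $\psi=\sum w_iY_i$, with $w$ uniform on the simplex.

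**Theorem 3** (Approximation to Arbitrary Order)**.** *Let $r\ge2$, and suppose $(Y_i^j)_{i\le n}\in V$ for $j=1,\dots,r$. For any reference weights, the first $r$ moments of $\psi$ are the same under $\Pi$ and $\Pi_B$, and*

$$\sup_\xi|\Pi(\psi\le\xi)-\Pi_B(\psi\le\xi)|\le C_r\Big(\frac R{s\sqrt n}\Big)^{r-1}, \tag{4.5}$$

*where $C_r$ depends only on $r$.*

*Proof.* See Appendix B. □

If $Z_1$ is uniformly bounded, the error is $O_P(n^{-(r-1)/2})$. The law $\Pi_B$ involves only $Y_1,\dots,Y_n$. Its Edgeworth expansions, such as that of [29], therefore carry over to the marginal posterior up to the error (4.5), with coefficients and remainder that do not depend on the nuisance coordinates.

We next consider all coordinates together.

**Theorem 4** (Rectangles)**.** *Suppose every coordinate has sample variance one and sample range at most $R$. Let $\hat\Sigma$ be the sample covariance matrix, with divisor $n$. Then, for an absolute constant $C$,*

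$$\sup_A\big|\Pi\{\sqrt n(\theta-\bar X)\in A\}-\mathcal N(0,\hat\Sigma)(A)\big|\le CR\log(2p)\left\{\frac{\log(2p)+J(m,\mathbf 1)^{1/2}}{\sqrt n}\right\}^{1/2},$$

*where $A$ ranges over closed rectangles with sides parallel to the axes. For bounded $R$, the right side tends to zero if $q$ is uniform and $p\log^4(2p)=o(n)$, or if $q=\hat q$ and $\log^6(2p)=o(n)$.*

*Proof.* Put $T=\sqrt n(\theta-\bar X)$. By Lemma 1(i), $E\{T_j\varphi(T)\}=E\sum_l\Sigma_{jl}(\theta)\partial_l\varphi(T)$ for smooth $\varphi$. Thus $\Sigma(\theta)$ is a Stein kernel for $T$.

We use the following theorem of [8]. Let a centered vector in $\mathbb R^{p'}$, $p'\ge2$, have Stein kernel $\tau$, and let $\Omega$ be a covariance matrix with unit diagonal. Then its distribution function differs from that of $\mathcal N(0,\Omega)$ by at most $C(E\max_{j,l}|\tau_{jl}-\Omega_{jl}|)^{1/2}\log p'$. We apply this to $(T,-T)$.

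By Lemma 1(iii), $\Gamma(\Sigma_{jl})\le R^4/n$. Lemma 1(ii) and Jensen's inequality then give

$$E\max_{j,l}|\Sigma_{jl}-E\Sigma_{jl}|\le R^2n^{-1/2}\log(4p^2).$$

By (4.2) and Pinsker's inequality,

$$|E\Sigma_{jl}-\hat\Sigma_{jl}|\le\frac{R^2}n\sum|m_i-1|+\frac1n\le R^2\Big\{\frac{J(m,\mathbf 1)}n\Big\}^{1/2}+\frac1n .$$

Since $R\ge2$, the stated bound follows. The last sentence of the theorem follows from Lemmas 3 and 4. □

**Remark 1** (Informative priors)**.** Multiply $\rho$ by a positive $C^1$ function $\rho_0$ such that $|(X_i-X_j)\cdot\nabla\log\rho_0|\le\Lambda$ on $H_n$ for all $i,j$. The joint posterior then moves by at most $3\Lambda/\sqrt n$ in total variation.

To see this, put $F=\log\rho_0-E\log\rho_0$ and $L=\Lambda/\sqrt n$, and assume without loss that $0<L\le1$. Then $\Gamma(F)\le L^2$, and convexity and Lemma 1(ii) give

$$d_{TV}\le E|e^F-1|\le L\,E(e^{|F|/L}-1)\le3L .$$

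The normal approximations in Theorems 2 and 4 therefore persist when $\Lambda=o_P(\sqrt n)$.

## 5. Examples

Two examples show the roles of the prior and of the conditions in Theorem 2.

### 5.1. Data-free priors

**Proposition 1.** *Let $p/\sqrt n\to\infty$ and $p\le n/(4\log n)$. Take the empirical likelihood, its exponentially tilted version, or any Cressie–Read version as in [30]. For each $n$, take a prior density that does not depend on the data and is continuous and positive at some point. Then there are $P_n$ and $a$, with $Z_1=\pm1$, for which the coverage of the equal-tailed credible interval of any fixed level tends to zero.*

*Proof.* Let $x_0$ be such a point. Choose $\epsilon>0$ so small that the prior varies by a factor of at most two on the simplex with vertices $x_0,x_0+\epsilon e_1,\dots,x_0+\epsilon e_p$. Let $P_n$ give mass $1/2$ to $x_0$ and $1/(2p)$ to each other vertex, and put $a=(1,\dots,1)/\epsilon$. With probability at least $1-pe^{-n/(2p)}-2^{-n}\to1$, all the vertex counts $n_0,\dots,n_p$ are positive.

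On this event, the mean constraint forces the total weight at vertex $j$ to equal the barycentric coordinate $\pi_j(\theta)$. Each criterion is symmetric and strictly convex, so this weight is shared equally among the observations at that vertex. Every one of the likelihoods is therefore proportional to $\prod\pi_j(\theta)^{n_j}$.

Under a flat prior, $\psi-a\cdot x_0=1-\pi_0$ has the Beta$(n-n_0+p,\ n_0+1)$ law. Its variance is at most $1/(4n)$, and its mean exceeds the true value $1/2$ by

$$\frac{n-2n_0+p-1}{2(n+p+1)}=\frac p{2n}\{1+o_P(1)\}.$$

By Chebyshev's inequality, the posterior probability of $\{\psi\le\psi_0\}$ tends to zero in probability. Under the given prior it is at most twice as large. □

By Theorem 2(a), the prior (2.2) gives correct limiting coverage for these same distributions.

### 5.2. Proportional dimension

**Proposition 2.** *Let $p/n\to\gamma\in(0,\infty)$. Let $P_n$ give mass $1/4$ to each of $\pm e_1$ and mass $1/\{4(p-1)\}$ to each of $\pm e_2,\dots,\pm e_p$. Take $a=e_1$ and uniform $q$. Then there is $\delta>0$ such that $P(v/s^2\le1-\delta)\to1$. Hence the credible intervals from (2.3) undercover, although Assumption 2 holds.*

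*Proof.* Let $n_j^\pm$ be the counts of $\pm e_j$, and discard the coordinates that are never observed. We may assume $n_1^\pm>0$. An element of $V$ then takes the values $\beta\pm t_j$ at $\pm e_j$, for unique $\beta$ and $t_j$. Under $Q_{V,0}$, the $t_j$ are independent given $\beta$. Put

$$A_j=e^\beta(n_j^+e^{t_j}+n_j^-e^{-t_j}),\qquad D_j=e^\beta(n_j^+e^{t_j}-n_j^-e^{-t_j}).$$

Then $\sum A_j=S$ and $A_j^2=D_j^2+4n_j^+n_j^-e^{2\beta}$. Integration by parts in $t_j$ gives $E(D_j\mid\beta)=n_j^+-n_j^-$. By Jensen's inequality,

$$E(A_j\mid\beta)\ge(n_j^++n_j^-)\min(1,e^\beta).$$

If $n_j^+=n_j^-=1$, then $A_j=2e^\beta\cosh t_j$, so $E(A_j\mid\beta)=2e^\beta+\omega(\beta)$ for a fixed positive continuous function $\omega$. The number of such $j$ has expectation $\{\kappa+o(1)\}n$, where $\kappa=e^{-1/(2\gamma)}/(16\gamma)$. Its variance is $O(n)$ by the Efron–Stein inequality.

By Lemma 2, $A_1=S(\tau+\psi^2)$ and $D_1=S\psi$, with $\tau=a^T\Sigma a\le1$. Hence (4.2) and (4.3) give $A_1/n-v\to0$ and $D_1/n\to0$ in posterior $L^1$, in probability. Since $n_1^\pm/n\to1/4$, it follows that $e^\beta-2v\to0$ in posterior probability. Summing over $j$ and using $ES=n$ yields

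$$1\ge v+\tfrac12\min(1,2v)+\{\kappa+o_P(1)\}E\omega(\beta)+o_P(1).$$

Let $\omega_0$ be the minimum of $\omega$ over $1/4\le e^\beta\le3$, and fix $0<\delta'<\min(1/2,\kappa\omega_0)$. On the event $2v\ge1-\delta'$, the right side is at least $1-\delta'+\kappa\omega_0+o_P(1)$. So this event has probability tending to zero. As $s^2\to1/2$, the claim holds with $\delta=\delta'/2$. Undercoverage follows from (4.4) and the central limit theorem. □

## 6. Discussion

For a sub-Gaussian variable with arbitrary nuisance coordinates, three situations emerge. A continuous data-free prior can fail as soon as $p/\sqrt n\to\infty$. The exact moment matching prior gives valid intervals throughout $p=o(n)$, and can fail when $p$ is proportional to $n$. After adding the square of the variable as a coordinate, or choosing the reference weights by marginal likelihood, it gives valid intervals for every $p$. When $d=n$ the posterior is exactly the Bayesian bootstrap, so the new content lies in the range $d<n$.

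The positive results are confined to exponential tilting and to estimating functions of the form $h(x)-\theta$. They rest on the fact that the logarithms of the weights range over a fixed affine space. This fails for ordinary empirical likelihood and for regression constraints, and we leave those cases open.

## Appendix A: Proof of Theorem 2

Assumption 1 gives $s/\sigma\to1$, $\bar Z\to0$ and $R/(s\sqrt n)\to0$ in probability. It also gives $\sqrt n(\bar Y-\psi_0)/s\Rightarrow\mathcal N(0,1)$. The coverage statement thus follows from the others. By Theorem 1, it remains to study $v$.

**Proof of (4.4), and of (c) and (d).** In case (c), the vector $((Y_i-\bar Y)^2)_i$ lies in $V$, and $m-\mathbf 1\perp V$. In case (d), $m=\mathbf 1$. In both cases $v=ns^2/(n+1)$ exactly.

For uniform $q$ in general, put $z_i=(Y_i-\bar Y)/s$. Use (3.3) with $(\mathbf 1,m)$ in place of $(m,m')$ and $h_i=\log(1+\lambda z_i^2)$. By (3.5),

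$$\lambda\sum m_iz_i^2\ge\sum\log(1+\lambda z_i^2)-n/2 .$$

Uniform integrability provides $\eta>0$ with $P(|Z_1|>1/2)\ge2\eta$ for all $n$. With probability tending to one, at least $\eta n$ of the $|z_i|$ exceed $1/4$. Taking $\lambda=16e^{1/\eta}$ then gives $\sum m_iz_i^2\ge n/(2\lambda)$. So $v/s^2\ge1/(4\lambda)$ with probability tending to one, and (4.1) proves (4.4).

**A reduction for (a) and (b).** Suppose we have a positive random vector $m^\circ$, independent of $(Z_1,\dots,Z_n)$, such that

$$\sum m_i^\circ=n,\qquad|m^\circ|=o_P(n),\qquad J(m,m^\circ)=o_P(n). \tag{A.1}$$

Apply (3.3) with $m'=m^\circ$ and $h_i=\pm\lambda(Z_i^2-1)$. By Assumption 2, for all small $\lambda>0$ the variables $e^{h_i}-1$ have mean at most $C\lambda^2$ and bounded variance. Chebyshev's inequality, conditional on $m^\circ$, gives

$$\pm\frac\lambda n\sum m_i(Z_i^2-1)\le C\lambda^2+o_P(1).$$

As $\lambda$ is arbitrarily small, $n^{-1}\sum m_iZ_i^2\to1$ in probability. Also $\sum m_iZ_i=n\bar Z$, because $m-\mathbf 1\perp V$. Hence $v/s^2\to1$.

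In case (a), (A.1) holds with $m^\circ=\mathbf 1$, by (3.5).

**Proof of (b).** Let $V'\subset V$ be spanned by $\mathbf 1$ and the columns of the matrix with rows $W_i$. Put $d'=\dim V'$, and let $m'$ be the mean of $u$ under $Q_{V',0}$. These depend only on $W_1,\dots,W_n$. With $\ell=(\log n)^{1/4}$, define

$$m^\circ=\mathbf 1\ \text{ if }n-d'\le n/\ell,\qquad m^\circ=m'\ \text{ otherwise}.$$

We verify (A.1).

The terms of $J(m',\mathbf 1)$ are nonnegative and sum to at most $n/2$. For $n\ge4$, a term with $m_i'>\sqrt n$ is at least $m_i'(\log n)/4$. These large coordinates therefore sum to at most $2n/\log n$, and

$$|m'-\mathbf 1|^2\le|m'|^2\le n^{3/2}+(2n/\log n)^2. \tag{A.2}$$

This gives the second condition in (A.1). If $n-d'\le n/\ell$, the third follows from $J(m,\mathbf 1)\le n-d\le n/\ell$.

Now condition on the $W_i$ and suppose $n-d'>n/\ell$. The estimates below are uniform in the $W_i$. Let $\mathbf U$ be the $n\times k$ matrix with rows $U_i$, let $\mathsf P$ be the projection onto $V'^\perp$, and put $B=\mathsf P\mathbf U$. The mean of $b$ under $Q_{V,0}$ can be written as $\bar b=b'+\mathbf U\zeta$, with $b'\in V'$ and $\zeta\in\mathbb R^k$. Since $\mathbf 1-m'\perp V'$, Lemma 3 gives

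$$J(m,m')\le k+|\mathbf U^T(\mathbf 1-m')|\,|\zeta|. \tag{A.3}$$

The conditional second moment of $|\mathbf U^T(\mathbf 1-m')|$ is $k|\mathbf 1-m'|^2$. By (A.2), this factor is $O_P(n/\log n)$.

To bound $\zeta$, we use $B^TB\zeta=B^T\bar b$ and three estimates.

1. The matrix $B^TB=\mathbf U^T\mathsf P\mathbf U$ has conditional mean $(n-d')I_k$. Its entries have variance at most $C\sum_{i,j}\mathsf P_{ij}^2=C(n-d')$, because the rows of $\mathbf U$ are independent and centered with bounded fourth moments. So $B^TB$ is invertible with probability tending to one, and $\|(B^TB)^{-1}\|=O_P(\ell/n)$.

2. Each entry $B_{il}=\sum_j\mathsf P_{ij}U_{jl}$ is sub-Gaussian with a bounded constant, because $\sum_j\mathsf P_{ij}^2\le1$. So $\max|B_{il}|=O_P(\sqrt{\log n})$.

3. For real $x$, $|x|\le1+2x(e^x-1)$. By Lemma 2(ii), $E\langle u-\mathbf 1,b\rangle=d$. So $\sum|\bar b_i|\le n+2d\le3n$.

Together these give $|\zeta|=O_P(\ell\sqrt{\log n})$. By (A.3),

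$$J(m,m')=O_P\big(n\ell/\sqrt{\log n}\big)=o_P(n).$$

This proves (A.1) and completes the proof. □

## Appendix B: Proof of Theorem 3

Constants $C$ depend only on $r$. Both distribution functions are equal outside the range of the $Y_i$, so let $\min Y_i\le\xi\le\max Y_i$. Put

$$c_i=\frac{Y_i-\xi}{\{\sum_j(Y_j-\xi)^2\}^{1/2}},\qquad\varepsilon=\max|c_i|\le\min\Big(1,\frac R{s\sqrt n}\Big).$$

The coordinatewise powers $c,c^2,\dots,c^r$ belong to $V$. Define

$$\kappa_j=\sum c_i^j,\qquad\tau_j=\sum c_i^ju_i,\qquad T=\tau_1-\kappa_1 .$$

Then $\kappa_2=1$, and for $j\ge2$ we have $|\kappa_j|\le\varepsilon^{j-2}$ and $|\tau_j|\le\varepsilon^{j-2}\tau_2$.

By Lemma 2, the event $\{\psi\le\xi\}$ is $\{T\le-\kappa_1\}$. We must therefore compare the laws of $T$ under $Q_{V,\log q}$ and $Q_{\mathbb R^n,0}$. Steps 1–3 apply to both laws. With $D=\partial_c$, we have $D\tau_j=\tau_{j+1}$, and (3.2) reads $E(TF)=E(DF)$.

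**Step 1: moments and lower tail.** Taking $h=-c^2$ in (3.1), and using $1-e^{-x}\ge x/2$ on $[0,1]$, gives $Ee^{\tau_2/2}\le e$. Also $ET^{2j}=(2j-1)E(\tau_2T^{2j-2})$, so Hölder's inequality gives $\|T\|_{2j}^2\le(2j-1)\|\tau_2\|_j$. Each moment of $\tau_2$ and $T$ is thus bounded by a constant depending only on its order.

Taking $h=c^2/\varepsilon^2$, and using $e^x-1\le2x$ on $[0,1]$, gives $Ee^{-2\tau_2/\varepsilon^2}\le e^{-1/\varepsilon^2}$. By Markov's inequality,

$$\Pr(\tau_2\le1/4)\le e^{-1/(2\varepsilon^2)}. \tag{B.1}$$

**Step 2: decay.** We claim that for $F=1$ and for $F=\varepsilon^{1-r}\tau_{r+1}$,

$$|E(Fe^{\mathrm ixT})|\le Cx^{-r}+e^{-1/(2\varepsilon^2)},\qquad x>0. \tag{B.2}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes below $1/8$ and equals one above $1/4$. Since $|F|\le1$ when $\tau_2\le1/4$, the contribution of $F\{1-\chi(\tau_2)\}$ is bounded by (B.1).

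Put $F_0=F\chi(\tau_2)$ and $F_{j+1}=TF_j/\tau_2-D(F_j/\tau_2)$. As $De^{\mathrm ixT}=\mathrm ix\tau_2e^{\mathrm ixT}$, (3.2) gives

$$\mathrm ix\,E(F_je^{\mathrm ixT})=E(F_{j+1}e^{\mathrm ixT}).$$

All the $F_j$ vanish for $\tau_2<1/8$. For $l\ge1$, each of $D^lT$, $D^l\tau_2$ and $D^lF$ is at most $\tau_2$ in absolute value. Hence $|F_r|\le C(1+|T|+\tau_2)^C$. Step 1 gives $E|F_r|\le C$, which proves (B.2).

**Step 3: a differential equation.** Let $\phi(x)=Ee^{\mathrm ixT}$. Applying (3.2) in the direction $c^j$ gives

$$E(\tau_je^{\mathrm ixT})=\kappa_j\phi(x)+\mathrm ix\,E(\tau_{j+1}e^{\mathrm ixT}),\qquad j=1,\dots,r .$$

Substituting these successively into $\phi'(x)=\mathrm iE\{(\tau_1-\kappa_1)e^{\mathrm ixT}\}$ yields

$$\phi'(x)=A(x)\phi(x)+\eta(x), \tag{B.3}$$

where

$$A(x)=\mathrm i\sum_{j=2}^r(\mathrm ix)^{j-1}\kappa_j,\qquad\eta(x)=\mathrm i(\mathrm ix)^rE(\tau_{r+1}e^{\mathrm ixT}).$$

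The polynomial $A$ is the same for both laws. For $0\le x\le1/(2\varepsilon)$,

$$\operatorname{Re}A(x)\le-x\Big(1-\sum_{l\ge1}4^{-l}\Big)=-\frac{2x}3,\qquad|\eta(x)|\le C\varepsilon^{r-1},$$

the second bound by (B.2).

**Step 4: comparison.** Let $\Delta$ be the difference of the two characteristic functions. Since $\Delta(0)=0$, solving (B.3) gives, for $0<x\le1/(2\varepsilon)$,

$$|\Delta(x)|\le C\varepsilon^{r-1}\int_0^xe^{-(x^2-z^2)/3}\,dz\le C\varepsilon^{r-1}\min(x,3/x).$$

For larger $x$ we use (B.2) with $F=1$. Altogether,

$$\int_0^{\varepsilon^{-r}}\frac{|\Delta(x)|}x\,dx\le C\varepsilon^{r-1}+C\varepsilon^r+2e^{-1/(2\varepsilon^2)}\log(2\varepsilon^{1-r})\le C\varepsilon^{r-1}.$$

Under $Q_{\mathbb R^n,0}$, the variable $T$ is a linear combination of independent centered exponentials and has variance one. Its density is log-concave, and hence bounded by one. Esseen's smoothing inequality [13, Section XVI.3] bounds the difference of the two distribution functions by

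$$\frac2\pi\int_0^{\varepsilon^{-r}}\frac{|\Delta(x)|}x\,dx+\frac{24}\pi\varepsilon^r .$$

This proves (4.5).

Finally, $\eta(x)=O(x^r)$ as $x\to0$, so (B.3) gives $\Delta(x)=O(x^{r+1})$. The first $r$ moments of $\tau_1$ therefore agree under the two laws. Now $\tau_1$ is a fixed multiple of $S(\psi-\xi)$, and under both laws $S$ is Gamma$(n)$ and independent of $\psi$. So the first $r$ moments of $\psi$ agree as well. □
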